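# A Short Proof of the Sharp Threshold for Matrix Completion with Hierarchical Graph Side Information

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider the exact completion of a rating matrix from a noisy sample of its entries and a hierarchical social graph. Elmahdy, Ahn, Suh and Mohajer determined the optimal sample complexity of this problem. We give a short, self-contained proof for any number of clusters and groups, any rank and any finite field. Achievability rests on one application of Pythagoras' theorem, which replaces the enumeration of error types. The converse only permutes users or items, and it shows that the error probability tends to one. For the binary model of the original paper, no further hypothesis is needed. For general parameters, we identify the degenerate classes of matrices for which the stated converse is false, and we prove it for all other classes.

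## 1 Introduction

A recommender system must infer many ratings from few. A social graph helps because it shows which users are likely to rate alike. Elmahdy et al. [1] measured this help in a model where users form clusters, clusters split into groups, and the rating vectors within a cluster are linearly dependent. Their main theorem gives the sharp threshold on the sampling probability for exact recovery.

The threshold is a maximum of three simple terms, but its proof is long. For two clusters of three groups, [1] sorts the competing matrices by 36 overlap counts and 36 distances. It then estimates six kinds of misclassified pairs, enumerates erroneous columns, and divides the large errors into several subregimes. General parameters are deferred to a second paper [2], which follows the same outline.

**Contributions:** We prove the general theorem from three short lemmas, using no external result beyond elementary probability.

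- For achievability, we represent each user by one Euclidean vector that records both ratings and edge probabilities. The hierarchy then enters only through the distance between two such vectors. A projection inequality bounds every pairwise error probability (Lemma 1), and the union bound becomes a product over users and items.
- For the converse, one testing inequality (Lemma 2) produces many users or items that look as if they were of another type. Exchanging them gives many matrices at least as likely as the truth, which defeats every estimator (Lemma 3).

The proof includes the noiseless case, and the estimator need not know the linear dependencies. We do not revisit the efficient algorithm of [1].

**Related works:** The closest works are [1, 2], which contain the only proofs of this theorem that we know. Ahn et al. [3] and Yoon et al. [4] earlier treated graphs without a hierarchy. Jo and Lee [5] allow more general preferences, and Ma et al. [6] allow hypergraphs. Asadi et al. [7] study community recovery with vertex data, where there are no rating vectors to recover.

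Several of our ingredients are borrowed. Maximum likelihood, the split into small and large errors, and the perturbation of single rows and columns all appear in [1]. The Bhattacharyya bound is standard for block models [8], and Avrachenkov et al. [9] compare partitions by counting separated pairs. The projection form of the within-group variance is familiar from $k$-means [10]. Lemma 2 is a version of the tilting argument of Shannon, Gallager and Berlekamp [11], also used in [1, 9, 12]. Testing only a small set of users is due to Abbe, Bandeira and Hall [13], and Lemma 3 is a posterior bound in the spirit of Poor and Verdú [14]. The main new step is Lemma 1.

**Notations:** We write $[n]=\{1,\dots,n\}$. The Hamming distance between vectors or matrices is $d_{\mathrm H}$, and $\|\cdot\|$ is the Euclidean or Frobenius norm. A matrix $V$ has rows $V_a$ and columns $V(t)$. An event holds with high probability if its probability tends to one.

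## 2 Problem Formulation

**Setting:** There are $n$ users and $m$ items, with ratings in $\mathbb F_q$. Given integers $c$, $g$ and $r\le g$, put
$$K=gc,\qquad s=n/K,\qquad d=g-r+1.$$
An *instance* $X$ consists of:

- a map $z:[n]\to[K]$ whose *groups* $G_a=z^{-1}(a)$ all have size $s$;
- a partition of the $K$ groups into $c$ *clusters* of $g$ groups each;
- a *table* $V\in\mathbb F_q^{K\times m}$ in which the $g$ rows of each cluster are spanned by any $r$ of them.

Its rating matrix $M$ has rows $M_u=V_{z(u)}$. We call the value of a column of $V$ a *pattern*. Two columns that agree in $r$ rows of a cluster agree on the whole cluster. Hence
$$\text{distinct patterns of a table differ in at least } d \text{ places.}\tag{1}$$

Let $\delta_g m$ be the least distance between two rows of $V$ in the same cluster, and $\delta_c m$ the least distance between two rows in different clusters. The class $\mathcal M^{(\delta)}$ consists of the instances with a given $\delta=(\delta_g,\delta_c)$.

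**Problem of interest:** We wish to recover $M$ from a sample $Y$ and a graph $\mathcal G$ on $[n]$. Each entry of $M$ is observed with probability $p$. With probability $\theta$, an observed entry is replaced by a uniformly chosen different symbol. Two users are adjacent with probability $\alpha$ if they share a group, $\beta$ if they share only a cluster, and $\gamma$ otherwise. All these choices are independent. We write $P_X$ for the law of $(Y,\mathcal G)$.

**Performance metric:** An estimator $\psi$ is judged by its worst-case error probability
$$P_e^{(\delta)}(\psi)=\max_{X\in\mathcal M^{(\delta)}}P_X[\psi(Y,\mathcal G)\ne M].$$

## 3 Optimal sample complexity

Put $\lambda=\big(\sqrt{1-\theta}-\sqrt{\theta/(q-1)}\big)^2$ and
$$I_g=(\sqrt\alpha-\sqrt\beta)^2,\qquad I_{c1}=(\sqrt\alpha-\sqrt\gamma)^2,\qquad I_{c2}=(\sqrt\beta-\sqrt\gamma)^2.$$
For a real number $\kappa$, define
$$p_\kappa=\frac1\lambda\max\left\{\frac{\kappa\log m}{ds},\ \frac{\kappa\log n-sI_g}{\delta_g m},\ \frac{\kappa\log n-sI_{c1}-(g-1)sI_{c2}}{\delta_c m}\right\}.\tag{2}$$

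The first term is the cost of telling apart two patterns at distance $d$. It can be necessary only if such patterns occur. Let $h$ be the largest integer such that some instance in $\mathcal M^{(\delta)}$ has two patterns at distance $d$, each filling at least $h$ columns. We call the class *non-degenerate* if $h=m^{1-o(1)}$.

**Theorem 1 (Information-theoretic limits).** *Let $m=\omega(\log n)$ and $\log m=o(n)$, and adopt the standing assumptions of Section 4. Fix $\epsilon>0$.*

*(a) If $p\ge p_{1+\epsilon}$, then the maximum likelihood estimator over $\mathcal M^{(\delta)}$ satisfies $P_e^{(\delta)}\to0$.*

*(b) If $p\le p_{1-\epsilon}$ and the class is non-degenerate, then $\inf_\psi P_e^{(\delta)}(\psi)\to1$. Non-degeneracy is needed only for the first term of (2).*

*Thus the optimal observation probability is $p^\star=p_1$. For $(c,g,r,q)=(2,3,2,2)$, it is*
$$p^\star=\frac1{(\sqrt{1-\theta}-\sqrt\theta)^2}\max\left\{\frac{3\log m}{n},\ \frac{\log n-\frac16nI_g}{\delta_gm},\ \frac{\log n-\frac16nI_{c1}-\frac13nI_{c2}}{\delta_cm}\right\}.$$

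The proof is in Section 5, and its three lemmas are proved in Appendices A and B.

The statement in [1] does not mention non-degeneracy, although its proof fixes a ground truth containing patterns at distance $d$. The next result, proved in Appendix C, shows that the condition excludes only classes for which that statement is false.

**Proposition 1 (Scope of the converse).**

*(a) For $(c,g,r,q)=(2,3,2,2)$, the class is always non-degenerate.*

*(b) For general parameters, it is non-degenerate if some instance has a cluster of rank $r$ and $\limsup\max\{\delta_g,\delta_c\}<1-1/q$.*

*(c) Degenerate classes exist. For every degenerate class, there are admissible $\alpha,\beta,\gamma$, a constant $\epsilon>0$, and a subsequence of sizes along which some estimator has $P_e^{(\delta)}\to0$ at $p=p_{1-\epsilon}$.*

**Remark 1 (Variants of the class).** In [2], the distances are only required to be at least $\delta_gm$ and $\delta_cm$. Our achievability proof uses only these lower bounds and (1), so it covers that larger class. Our converse applies to any class that is closed under permutations of users and items and in which $\delta$ is attained. In particular, Theorem 1 holds whether or not the linear dependencies are known. ∎

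## 4 List of Underlying Assumptions

Besides the growth conditions in Theorem 1, we use the following assumptions, which are listed or implicit in [1].

- The parameters $c,g,r,q$ and $\theta\in[0,1-1/q)$ are constants. We take $c,g\ge2$ so that both distances are defined. Otherwise, one deletes the undefined term from Theorem 1 and its proof.
- The class $\mathcal M^{(\delta)}$ is non-empty, and $\delta_g,\delta_c$ are bounded away from zero.
- The edge probabilities satisfy $\alpha\ge\beta\ge\gamma$ and $\alpha=O(\log n/n)$.

## 5 Proof of Theorem 1

Put $I_r=p\lambda$ and
$$J_g=\delta_gmI_r+sI_g,\qquad J_c=\delta_cmI_r+sI_{c1}+(g-1)sI_{c2},\qquad J=\min\{J_g,J_c\}.$$
Both directions use the Bhattacharyya coefficient of two probability mass functions,
$$\rho(P,Q)=\sum\sqrt{PQ}=1-\tfrac12\sum\big(\sqrt P-\sqrt Q\big)^2.$$
It is multiplicative over independent coordinates. Also $P[Q\ge P]\le\rho(P,Q)$, because $P\le\sqrt{PQ}$ on that event.

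For one entry of $Y$ under two different ratings, and for one edge under probabilities $\mu$ and $\nu$, we have respectively
$$1-\rho=I_r,\qquad 1-\rho=\tfrac12(\sqrt\mu-\sqrt\nu)^2\left[1+\Big(\frac{\sqrt\mu+\sqrt\nu}{\sqrt{1-\mu}+\sqrt{1-\nu}}\Big)^2\right].\tag{3}$$
The square bracket is at least one, and it tends to one for $\mu,\nu\in\{\alpha,\beta,\gamma\}$.

### 5.1 Achievability proof

The hypothesis $p\ge p_{1+\epsilon}$ says that
$$dsI_r\ge(1+\epsilon)\log m,\qquad J\ge(1+\epsilon)\log n.\tag{4}$$

Let $X$ be the truth and $X'$ a competitor. Let $s-k_a$ be the largest overlap of $G_a$ with a group of $X'$, and put $k=\sum_ak_a$. If $k<s/2$, each of these overlaps exceeds $s/2$, so they lie in distinct groups of $X'$. In that case we renumber the groups of $X'$ so that $|G_a\cap G'_a|=s-k_a$. This changes neither its law nor its rating matrix, and it gives $k=d_{\mathrm H}(z,z')$.

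**Lemma 1.** *For all $X,X'\in\mathcal M^{(\delta)}$, we have $\rho(P_X,P_{X'})\le e^{-Jk/2}$. If $k<s/2$, then also*
$$\rho(P_X,P_{X'})\le\exp\Big(-(1-k/s)^2\big[Jk+sI_r\,d_{\mathrm H}(V,V')\big]\Big).$$

The proof is in Appendix A.

By the union bound, maximum likelihood errs with probability at most $\sum\rho(P_X,P_{X'})$, summed over the competitors with $M'\ne M$. Fix $\tau\in(0,1/2)$ with $(1-\tau)^2(1+\epsilon)\ge1+\epsilon/2$. All estimates below are uniform in $X$.

**Large errors ($k>\tau s$).** There are $O(K^nq^{Km})=e^{O(n+m)}$ instances in all. By (4) and $J\ge\min\{\delta_g,\delta_c\}mI_r$, we have $sJ=\Omega(n\log n+m\log m)$. These competitors therefore contribute at most $e^{O(n+m)-\tau sJ/2}=o(1)$.

**Small errors ($k\le\tau s$).** Put $\xi=n^{-(1+\epsilon/2)}$ and $\zeta=m^{-(1+\epsilon/2)/d}$. Lemma 1 and (4) give
$$\rho(P_X,P_{X'})\le\xi^{d_{\mathrm H}(z,z')}\,\zeta^{d_{\mathrm H}(V,V')}.$$
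There are $O(1)$ ways to arrange the groups into clusters, and $(z',V')\neq(z,V)$. So these competitors contribute at most
$$O(1)\cdot\Big[(1+K\xi)^n\Big(1+\sum_{V'\ne V}\zeta^{d_{\mathrm H}(V,V')}\Big)-1\Big],\tag{5}$$
where $V'$ runs over the tables satisfying (1). Since $(1+K\xi)^n\to1$, it remains to show that the sum over $V'$ is $o(1)$.

The patterns of $V'$ lie in a set $\mathcal C\subseteq\mathbb F_q^K$ of minimum distance at least $d$, and there are $O(1)$ such sets. For each of them,
$$\sum_{V'\in\mathcal C^m}\zeta^{d_{\mathrm H}(V,V')}=\prod_{t=1}^m\ \sum_{x\in\mathcal C}\zeta^{d_{\mathrm H}(V(t),x)}.$$
The factor for item $t$ is at most $1+q^K\zeta^d=1+o(1/m)$ if $V(t)\in\mathcal C$, and at most $q^K\zeta=o(1)$ otherwise. If $V\notin\mathcal C^m$, the product is therefore $o(1)$. If $V\in\mathcal C^m$, it is $1+o(1)$, and the excluded term $V'=V$ accounts for the $1$. Thus (5) tends to zero, which proves (a). ∎

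### 5.2 Converse Proof

We may assume $\epsilon<1$. Splitting the sequence of sizes into three, we may also assume that one of the following holds throughout:
$$dsI_r\le(1-\epsilon)\log m,\qquad J_g\le(1-\epsilon)\log n,\qquad J_c\le(1-\epsilon)\log n.$$
In each case $I_r\to0$, because $\log m=o(n)$ and $\log n=o(m)$. We use two lemmas, proved in Appendix B.

**Lemma 2.** *Let $P=\bigotimes_iP_i$ and $Q=\bigotimes_iQ_i$ be laws on a finite product space. Suppose that, for each $i$, an involution of the $i$th factor exchanges $P_i$ and $Q_i$, and that $\rho_i=\rho(P_i,Q_i)>0$. Then*
$$P[Q\ge P]\ge\tfrac12e^{-S-\sqrt{2S}},\qquad\text{where } S=\sum_i(1/\rho_i-1).$$

**Lemma 3.** *Let $\mathcal F\subseteq\mathcal M^{(\delta)}$ be a non-empty family of instances with distinct rating matrices. Suppose that, under each $X\in\mathcal F$, with probability at least $1-\eta$ there are at least $T$ members of $\mathcal F$ whose likelihood is at least that of $X$. Then every estimator has $P_e^{(\delta)}\ge1-\eta-1/T$.*

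It thus suffices to find $T$ such members with high probability, for each fixed $T$.

**Failure Proof for the Perfect Clustering/Grouping Regime.** Suppose that $dsI_r\le(1-\epsilon)\log m$. Take an instance with two patterns at distance $d$, each filling at least $h=m^{1-o(1)}$ columns. Let $\mathcal F$ consist of the instances obtained from it by permuting items, and let any of them be the truth.

Call an item with one of these two patterns *misleading* if its column of $Y$ is at least as likely under the other pattern. The two laws differ in $ds$ entries, and in each entry a transposition of two symbols exchanges them. By (3), Lemma 2 applies with
$$S=dsI_r/(1-I_r)\le(1-\epsilon+o(1))\log m.$$
So these items are misleading independently, each with probability at least $m^{-1+\epsilon-o(1)}$. For each pattern, the number of misleading items is binomial with mean tending to infinity. Both numbers are therefore at least $T$ with high probability.

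Exchanging the patterns of two misleading items, one of each kind, does not decrease the likelihood. This gives the required members of $\mathcal F$.

**Failure Proof for the Grouping-Limited and Clustering-Limited Regimes.** Suppose that $J_*\le(1-\epsilon)\log n$, where $*$ is $g$ or $c$. Take any instance, and let $a,b$ be two groups attaining the minimum that defines $\delta_*$. Let $\mathcal F$ consist of the instances obtained by permuting users, and let any of them be the truth.

Fix a set $U$ consisting of $\ell=\lceil n^{1-\epsilon/2}\rceil$ users from each of $G_a$ and $G_b$. The *data* of a user $u\in U$ are the row $Y_u$ and the edge indicators from $u$ to $[n]\setminus U$. The data of different users are independent. They have one law for users of $G_a$ and another for users of $G_b$. Call $u$ *misleading* if its data are at least as likely under the other law.

To apply Lemma 2, pair the users of $G_a\setminus U$ with those of $G_b\setminus U$. If $*=c$, also pair the other $(g-1)s$ users in the cluster of $a$ with those in the cluster of $b$. Treat the two edge indicators from $u$ to a pair as one coordinate. Its two laws have the form $\mathrm{Bern}(\mu)\otimes\mathrm{Bern}(\nu)$ and $\mathrm{Bern}(\nu)\otimes\mathrm{Bern}(\mu)$, so swapping the indicators exchanges them. By (3), this coordinate contributes $(1+o(1))(\sqrt\mu-\sqrt\nu)^2$ to $S$. The only other coordinates whose laws differ are $\delta_*m$ ratings. Hence
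$$S\le(1+o(1))J_*\le(1-\epsilon+o(1))\log n.$$

Each user of $U$ is therefore misleading with probability at least $n^{-1+\epsilon-o(1)}$. As before, with high probability each half of $U$ contains $T$ misleading users. Select the first $T$ in each half. The selection is independent of the edges inside $U$, so the probability that some selected user has a neighbor in $U$ is at most $4T\ell\alpha=o(1)$.

Now exchange the groups of two selected users, one from each half. The likelihood of their data does not decrease. The likelihood of the graph inside $U$ is unchanged, because both users are isolated in it. No other factor of the likelihood involves their groups. This gives the required members of $\mathcal F$ and proves (b). ∎

## A Proof of the Lemma for Achievability Proof of Theorem 1

**Proof of Lemma 1.** Associate two real matrices with $X$. The matrix $F$ has a row for each user and a column for each $(t,\sigma)\in[m]\times\mathbb F_q$, with
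$$F_{u,(t,\sigma)}=\sqrt{I_r}\;\mathbf 1[M_{ut}=\sigma].$$
The symmetric $n\times n$ matrix $A$ holds the square roots of the edge probabilities, with $\sqrt\alpha$ on the diagonal. Let $H=[F\ A]$, and define $F',A',H'$ from $X'$ in the same way. Put $\Delta=F-F'$ and $E=A-A'$. By (3) and $1-x\le e^{-x}$,
$$\rho(P_X,P_{X'})\le e^{-D},\qquad\text{where } 4D=2\|\Delta\|^2+\|E\|^2.$$

Let $u,v$ be in different groups of $X$. Then $\|F_u-F_v\|^2=2I_r\,d_{\mathrm H}(M_u,M_v)$. Also, $\|A_u-A_v\|^2$ equals $2sI_g$ if they share a cluster, and $2sI_{c1}+2(g-1)sI_{c2}$ otherwise. In both cases,
$$\|H_u-H_v\|^2\ge2J.\tag{6}$$
The same holds for $X'$. This is our only use of the hierarchy.

Let $\Pi$ and $\Pi'$ be the orthogonal projections of $\mathbb R^n$ that average over the groups of $X$ and of $X'$. Then $\Pi H=H$ and $\Pi'H'=H'$. Pythagoras' theorem gives
$$\begin{aligned}
\|\Delta\|^2&=\|(1-\Pi)F'\|^2+\|\Pi\Delta\|^2,\\
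\|\Delta\|^2&=\|(1-\Pi')F\|^2+\|\Pi'\Delta\|^2,\\
\|E\|^2&=\|(1-\Pi)A'\|^2+\|\Pi E\|^2\ \ge\ \|(1-\Pi)A'\|^2+\|(1-\Pi')A\|^2.
\end{aligned}$$
The inequality holds because $\Pi E(1-\Pi')=A(1-\Pi')$, which is the transpose of $(1-\Pi')A$. Adding the three lines, we get
$$4D\ge\|(1-\Pi)H'\|^2+\|(1-\Pi')H\|^2+\|\Pi\Delta\|^2+\|\Pi'\Delta\|^2.\tag{7}$$

Let $N$ be the number of unordered pairs of users that share a group in $X$ but not in $X'$. All groups have size $s$, so the count is the same with $X$ and $X'$ interchanged. Any $s$ vectors with mean $\bar y$ satisfy
$$\sum_i\|y_i-\bar y\|^2=\frac1s\sum_{i<j}\|y_i-y_j\|^2.$$
Apply this in each group and use (6). It follows that each of the first two terms in (7) is at least $2JN/s$.

In $X'$, every user of $G_a$ is separated from at least $k_a$ other users of $G_a$. So $N\ge sk/2$ and $D\ge Jk/2$, which is the first claim.

Now let $k<s/2$. The pairs between $G_a\cap G'_a$ and $G_a\setminus G'_a$ give
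$$N\ge\sum_ak_a(s-k_a)\ge k(s-k).$$
Suppose that $V_{at}=\sigma\ne\sigma'=V'_{at}$. Column $(t,\sigma)$ of $\Delta$ is non-negative on $G_a\cup G'_a$ and equals $\sqrt{I_r}$ on $G_a\cap G'_a$. Its average over either group is thus at least $(1-k/s)\sqrt{I_r}$. The same holds for column $(t,\sigma')$ of $-\Delta$. Each of the last two terms in (7) is therefore at least $2sI_r(1-k/s)^2d_{\mathrm H}(V,V')$. Altogether,
$$D\ge(1-k/s)\,Jk+(1-k/s)^2\,sI_r\,d_{\mathrm H}(V,V'),$$
which implies the second claim. ∎

## B Proofs of Lemmas for Converse Proof of Theorem 1

**Proof of Lemma 2.** Put $\rho=\prod_i\rho_i$. Since $1/\rho_i\le e^{1/\rho_i-1}$, we have $\rho\ge e^{-S}$.

Take expectations under the product law $\sqrt{PQ}/\rho$. The variables $L_i=\log(Q_i/P_i)$ are then finite and independent, and the involutions make them symmetric. Moreover,
$$1+\tfrac18\,\mathbb EL_i^2\le\mathbb E\cosh(L_i/2)\le\frac1{\rho_i}\sum\frac{P_i+Q_i}2=\frac1{\rho_i}.$$
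So $L=\sum_iL_i$ satisfies $\mathbb E|L|\le(\mathbb EL^2)^{1/2}\le\sqrt{8S}$. By symmetry and Jensen's inequality,
$$P[Q\ge P]=\rho\,\mathbb E\big[e^{-L/2}\mathbf 1[L\ge0]\big]\ge\frac\rho2\,\mathbb Ee^{-|L|/2}\ge\frac12e^{-S-\sqrt{2S}}.\qquad∎$$

**Proof of Lemma 3.** Draw $X$ uniformly from $\mathcal F$. Conditioning on the observation shows that the event "the output is correct and has posterior probability at most $1/T$" has probability at most $1/T$. If a correct output has a larger posterior probability, then fewer than $T$ members of $\mathcal F$ are at least as likely as the truth. This has probability at most $\eta$. The average success probability over $\mathcal F$ is thus at most $1/T+\eta$, and so is the smallest. ∎

## C Proof of Proposition 1

This appendix determines which classes are non-degenerate. Section 5 does not depend on it.

**(a)** Take any instance, with clusters $A,B$ and rows $v_i^A,v_i^B$ for $i\in[3]$. The three rows of each cluster sum to zero. Choose the names so that $\delta_g$ is attained in $A$ and $\delta_c$ is attained by a pair containing $v_1^B$. Put $h_0=\lfloor\delta_gm/16\rfloor$. We show that $h\ge h_0$.

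Consider only the columns where $v_2^B$ and $v_3^B$ differ. There are at least $16h_0$ of them. They show at most eight patterns, since the $A$-part has even weight and the $B$-part is $110$ or $101$. So the most common pattern fills at least $2h_0$ columns. Call a pattern *frequent* if it fills at least $h_0$. If two frequent patterns have the same $B$-part, they are at distance $2=d$ and we are done.

Otherwise there are at most two frequent patterns, and the others fill at most $7h_0$ columns. Swap the entries of $v_2^B$ and $v_3^B$ in $h_0$ columns of each frequent pattern. The rows of $B$ still sum to zero. The most common pattern and its swapped version are at distance $2$, and each now fills at least $h_0$ columns.

It remains to check that $\delta$ is unchanged. The two pairs attaining it are untouched, and so is $d_{\mathrm H}(v_2^B,v_3^B)$. Let $v$ be any of the other four rows. If $v$ agreed with $v_2^B$ on one frequent pattern and with $v_3^B$ on another, its distances to both are unchanged. Otherwise it agreed with the same row, say $v_2^B$, on all frequent patterns. Before the swap we then had
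$$d_{\mathrm H}(v,v_3^B)-d_{\mathrm H}(v,v_2^B)\ge9h_0-7h_0=2h_0.$$
The swap raises the smaller distance and lowers the larger by at most $2h_0$, so their minimum does not fall. The new instance therefore lies in $\mathcal M^{(\delta)}$.

**(b)** Let $C\subseteq\mathbb F_q^g$ be the column space of a cluster of rank $r$, and let $\mathcal C=C\times\dots\times C\subseteq\mathbb F_q^K$. Some nonzero word of $C$ vanishes in $r-1$ places, so $\mathcal C$ has a word of weight $d$. The $K$ coordinates are distinct nonzero linear forms on $\mathcal C$.

Let $f$ be the difference of two coordinates in one cluster, and $f'$ the difference of two coordinates in different clusters. These forms are linearly independent. Choose $y,y'\in\mathbb F_q^m$ independently and uniformly among the vectors of weights $\delta_gm$ and $\delta_cm$. Given $y,y'$, choose the columns $V(t)\in\mathcal C$ independently and uniformly subject to $f(V(t))=y_t$ and $f'(V(t))=y'_t$.

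If the difference of two coordinates is a multiple of $f$, the two rows share a cluster and are at distance $\delta_gm$. If it is a multiple of $f'$, they lie in different clusters and are at distance $\delta_cm$. Any other two rows differ in a given column with probability
$$\delta_g+\delta_c-\tfrac q{q-1}\delta_g\delta_c\qquad\text{or}\qquad1-\tfrac1q,$$
according to whether their difference lies in the span of $f,f'$ or not. Both values exceed $\max\{\delta_g,\delta_c\}$ by at least a positive constant.

Every word of $\mathcal C$ appears in a given column with probability bounded away from zero. Events concerning two distinct columns have covariance $O(1/m)$. By Chebyshev's inequality, with high probability the table has parameter exactly $\delta$ and every word of $\mathcal C$ fills $\Omega(m)$ columns. Hence $h=\Omega(m)$.

**(c)** For an example, take $(c,g,r,q)=(2,2,2,2)$ and $\delta_g=\delta_c=2/3$, with $m$ divisible by $3$. Equal numbers of the patterns $1100$, $1010$ and $1001$ give an instance. In any instance, the six row distances sum to at least $4m$. A column contributes at most $4$ to this sum, with equality only if it has weight two. So all patterns have weight two, and no two are at distance $d=1$.

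Now take any degenerate class. Along a subsequence, $h<m^{1-\eta}$ for some constant $\eta>0$. Choose $\alpha>\beta=\gamma$ of order $\log n/n$ with $sI_g\ge2\log n$. Then $p=p_{1-\epsilon}$ means $dsI_r=(1-\epsilon)\log m$.

The graph alone reveals the groups with high probability. To see this, apply Lemma 1 with $p=0$, and take the union bound of Section 5.1 over groupings and clusterings only. We may therefore treat the groups as known. Set aside $\lfloor\epsilon s\rfloor$ users from each group.

For each function $w:\mathbb F_q^K\to\{0,m^{-\eta},1\}$, decode every column from the remaining users by maximizing $w(x)$ times the likelihood of the pattern $x$. This produces a list of $O(1)$ tables. One of these functions gives weight $1$ to the true patterns filling at least $m^{1-\eta}$ columns, weight $m^{-\eta}$ to the other true patterns, and weight $0$ to all other words.

For this $w$, a true pattern $x$ fills at most $mw(x)$ columns. Each is decoded as $x'$ with probability at most $\sqrt{w(x')/w(x)}\,\rho$, where $\rho\le e^{-(1-\epsilon)sI_rd_{\mathrm H}(x,x')}$ is the coefficient of the two column laws. The expected number of wrong columns is thus at most
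$$\sum_{x\ne x'}\sqrt{w(x)w(x')}\;m^{1-(1-\epsilon)^2d_{\mathrm H}(x,x')/d}.$$
Every nonzero term has $d_{\mathrm H}(x,x')\ge d$. If equality holds, then $w(x)w(x')\le m^{-\eta}$, because $h<m^{1-\eta}$. For small enough $\epsilon$ the sum tends to zero, so the list contains $V$ with high probability.

Finally, choose from the list by maximum likelihood on the users set aside. Their ratings are independent of the list. If the list contains $V$, this step fails with probability $O(e^{-\lfloor\epsilon s\rfloor I_r})=o(1)$. All these bounds are uniform over the class, so $P_e^{(\delta)}\to0$. ∎
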